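\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\def\R{{\mathbb R}}
\def\mex{\hfill$\triangle$}

\newtheorem{exa}{Example}
\newtheorem{as}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Prescribed-time control of uncertain integrator chains: how many samples are needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the least number of zero-order-hold control updates that take every state of norm at most $M$ into a ball of radius $\varepsilon\le M/2$ at a prescribed deadline. The plant is an integrator chain of any order $n$. Its input gain varies in a known positive interval of nonzero length, and its matched drift is bounded by a known continuous nondecreasing function of the state norm. The full state is sampled without noise and the input is unconstrained. A lower bound is proved for all strategies that select inputs and sampling instants from past samples. For a given gain interval, linear feedback on a schedule computed offline attains this bound up to constant factors in the count and in $M$. For a drift bound of degree $p$, a fixed deadline, $M\ge2$ and $\varepsilon\le1$, the optimal count is of order $\log(M/\varepsilon)$ if $n=1$ or $p<2$, and of order $M^{p-1}+\log(1/\varepsilon)$ otherwise. For scalar systems, it is determined up to an additive constant.
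\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Prescribed-time controllers regulate a system by a deadline that the designer selects. For systems in normal form, \citet{song17} achieve this despite an uncertain drift and an uncertain input gain, by means of continuously updated feedback with unbounded gains. The subsequent literature is reviewed by \citet{bingol26}. Limitations have been established under measurement noise \citep{aldana23} and under a bound on the integral of the gain \citep{abdel26}.

Limitations due to sampling were identified by \citet{haimovich22}. For a scalar system, they show that the uncertainty allowed in continuous time is too large for a zero-order hold, and they pose the problem of reaching a ball of radius $\varepsilon$ by the deadline $T$ under known uncertainty bounds. For initial states bounded by $M$, they solve it with linear control and uniform sampling. Their schedule contains at least $T\varphi(M)/\varepsilon$ samples, where $\varphi(M)$ bounds the drift on the initial set. They leave higher-order systems for future work and do not address the least possible number of samples.

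Other sampled designs with a deadline include the consistent discretizations of \citet{polyakov22}, the fixed-time estimates under uncertain coefficients of \citet{mazenc25}, and the delayed output feedback of \citet{zhang26}. Sufficient sampling periods for nonlinear systems are provided by self-triggered control \citep{anta10} and by sampled funnel control \citep{lanza24}. In the converse direction, \citet{xue02} show that uncertain scalar systems cannot be stabilized if the sampling period is too long, and \citet{ranade19} compute the best contraction per step of a scalar discrete-time system with uncertain input gain. Matching bounds on the number of samples needed to meet a deadline under both kinds of uncertainty do not appear to be available.

This paper makes three contributions, for integrator chains of arbitrary order with known bounds on the drift and the gain, exact state samples and unconstrained input. First, when the gain is uncertain, a lower bound on the number of samples is proved for every self-triggered strategy (Theorem~\ref{thm:lower}). Second, an upper bound of the same form is attained by linear feedback on a schedule computed offline, with an input bound independent of $\varepsilon$ (Theorem~\ref{thm:upper}). Neither theorem restricts the growth of the drift bound. In the scalar case, the second one reduces the dependence on the accuracy from $1/\varepsilon$ to $\log(1/\varepsilon)$. Third, the bounds are evaluated for power growth (Corollary~\ref{cor:power}). For every order $n\ge2$, the optimal count jumps from logarithmic to linear in $M$ when the growth becomes quadratic.

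\textbf{Notation:} For $x\in\R^n$, $x_i$ is the $i$-th component and $\|x\|=\max_i|x_i|$. Sampling instants are denoted by $t_k$, and $\Delta_k=t_{k+1}-t_k$. Logarithms are natural unless a base is shown. The letter $C$ stands for positive constants that depend only on $n$ and may change from line to line. The relation $a\asymp a'$ means that $a/a'$ lies between two positive constants, whose dependence is stated in each case.

\section{Samples Required under Uncertainty}
\label{sec:lower}

Consider, for $n\ge1$, the system
\begin{equation}
\label{eq:sys}
\begin{aligned}
  \dot x_i &= x_{i+1},\qquad 1\le i<n,\\
  \dot x_n &= f(x,t)+b(x,t)u,
\end{aligned}
\end{equation}
where the unknown functions $f$ and $b$ are continuous in $x$ and measurable in $t$.

\begin{as}
\label{as:bounds}
Constants $0<\underline b\le\bar b$ and a continuous nondecreasing function $\varphi:\R_{\ge0}\to\R_{\ge0}$ are known such that, for all $x$ and $t$,
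\[
  \underline b\le b(x,t)\le\bar b,\qquad |f(x,t)|\le\varphi(\|x\|).
\]
\end{as}

A continuous bound $|f(x,t)|\le\psi(x)$, as used by \citet{haimovich22}, yields one of this form with $\varphi(r)=\max_{\|x\|\le r}\psi(x)$. Their linear design uses $\psi$ only through this maximum. Define
\[
  b_0=\frac{\bar b+\underline b}{2},\qquad
  \rho=\frac{\bar b-\underline b}{\bar b+\underline b}\in[0,1).
\]
The initial time is $t_0=0$, and the time unit is chosen so that the deadline satisfies $0<T\le1$. At each $t_k<T$, a \emph{strategy} selects $u_k\in\R$ and $t_{k+1}\in(t_k,T]$ as arbitrary functions of $x(t_0),\dots,x(t_k)$, and applies $u=u_k$ on $[t_k,t_{k+1})$.

\begin{prob}
\label{prob:count}
Given $0<\varepsilon\le M/2$, find the least integer $N$ for which some strategy has the following property. For all $f,b$ satisfying Assumption~\ref{as:bounds}, every maximal closed-loop solution with $\|x(0)\|\le M$ is defined on $[0,T]$, has $t_K=T$ for some $K\le N$, and satisfies $\|x(T)\|\le\varepsilon$.
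\end{prob}

This least integer is denoted by $N^\star$. \citet{haimovich22} require only that the ball be visited at some sampling instant; that objective is treated in Remark~\ref{rem:visit}.

Both bounds on $N^\star$ involve the quantity
\begin{equation}
\label{eq:G}
  G(M,T)=\inf\sum_{i=0}^{n-1}
  \left(\Big|\log\frac{Y_i}{M}\Big|+\tau_i\frac{\varphi(Y_i)}{Y_i}\right),
\end{equation}
where $\tau_0=T$ and the infimum is over $Y_0>0$ and all $\tau_i,Y_i$ with
\begin{equation}
\label{eq:adm}
  0<\tau_i\le T,\quad Y_i\,\tau_1\cdots\tau_i\ge M,\quad 1\le i<n.
\end{equation}
Informally, moving $x_1$ by $M$ in time $\tau_1$ makes $x_2$ as large as $M/\tau_1$. Producing that value in time $\tau_2$ makes $x_3$ as large as $M/(\tau_1\tau_2)$, and so on. Operating at magnitude $Y$ takes about $\varphi(Y)/Y$ samples per unit time, and moving between magnitudes costs the logarithm of their ratio. The term $i=0$ accounts for waiting until the deadline.

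\subsection{The effect of one sampling interval}

For $f\equiv0$, the best contraction of $x_n$ that one control action can guarantee is $\rho$. The number $\log(1/\rho)$ is the zero-error control capacity of \citet{ranade19}. The next lemma quantifies how much of this contraction the drift can take away.

\begin{lem}
\label{lem:step}
Let $\rho>0$, and write $y=x_n$ and $y_k=y(t_k)$. Let $t_k<t_{k+1}$, $u_k$ and $x(t_k)$ be given, with $y_k\ne0$. There exist $\beta\in\{\underline b,\bar b\}$ and $\sigma\in\{-1,1\}$ such that every solution on $[t_k,t_{k+1}]$ with $b=\beta$ and $f=\sigma\varphi(\|x\|)$ satisfies $|y_{k+1}|\ge\rho|y_k|$. Moreover, for each such solution there is a measurable function $v$ on this interval with
\begin{gather}
  \label{eq:v-range}
  \max\{|y(t)|,\ \rho|y_k|/2\}\le v(t)\le|y_{k+1}|/\rho,\\
  \label{eq:v-int}
  \int_{t_k}^{t_{k+1}}\frac{\varphi(\max\{\|x\|,v\})}{v}\,dt
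  \le 8\log\frac{|y_{k+1}|}{\rho|y_k|}.
\end{gather}
\end{lem}

\begin{pf}
The identity
\[
  (\bar b-\underline b)y_k=\bar b(y_k+\underline b u_k\Delta_k)-\underline b(y_k+\bar b u_k\Delta_k)
\]
shows that $|y_k+\beta u_k\Delta_k|\ge\rho|y_k|$ for some $\beta\in\{\underline b,\bar b\}$. Let $\sigma$ be the sign of $y_k+\beta u_k\Delta_k$ and set
\[
  Z(t)=\sigma\,[\,y(t)+\beta u_k(t_{k+1}-t)\,].
\]
Then $Z(t_k)\ge\rho|y_k|$, $\dot Z=\varphi(\|x\|)\ge0$ and $Z(t_{k+1})=|y_{k+1}|$. Hence $|y_{k+1}|\ge\rho|y_k|$ and
\begin{equation}
\label{eq:a}
  a:=\int_{t_k}^{t_{k+1}}\frac{\varphi(\|x\|)}{Z}\,dt
  \le\log\frac{|y_{k+1}|}{\rho|y_k|}.
\end{equation}
Also,
\[
  y(t)=[\,y_k+\beta u_k(t-t_k)\,]+\sigma\,(Z(t)-Z(t_k)).
\]
The term in square brackets is affine in $t$ and has modulus at most $Z(t_k)/\rho$ at both endpoints. Therefore $|y(t)|\le Z(t)/\rho\le|y_{k+1}|/\rho$.

It remains to handle the times at which $|y|$ is much smaller than $Z$. With $q(t)=\sigma\beta u_k(t_{k+1}-t)/Z(t)$, one has $|y|=Z|1-q|$, and so
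\[
  E:=\{t:|y(t)|<Z(t)/2\}=\{t:\tfrac12<q(t)<\tfrac32\}.
\]
For $t\in E$, let $\hat t=t_{k+1}-(t_{k+1}-t)/3\ge t$. Since $Z$ is nondecreasing, $0\le q(\hat t)\le q(t)/3<1/2$. Consequently,
\[
  |y(\hat t)|\ge Z(\hat t)/2\ge Z(t)/2>|y(t)|.
\]
Define $v(t)=|y(\hat t)|$ on $E$ and $v(t)=|y(t)|$ elsewhere. Then $v\ge Z/2$ and \eqref{eq:v-range} holds. Outside $E$, $v\le\|x\|$. The integral in \eqref{eq:v-int} is thus at most
\[
  \int_{t_k}^{t_{k+1}}\frac{\varphi(\|x\|)}{v}\,dt+\int_E\frac{\varphi(v)}{v}\,dt .
\]
The first term is at most $2a$. The second integrand is at most $2\varphi(\|x(\hat t)\|)/Z(\hat t)$, and $dt=3\,d\hat t$, so the second term is at most $6a$. Now \eqref{eq:v-int} follows from \eqref{eq:a}.\qed
\end{pf}

\subsection{A lower bound for every strategy}

Summing \eqref{eq:v-int} over all intervals bounds an integral along the whole trajectory in terms of the number of samples. Parameters satisfying \eqref{eq:adm} can then be read from that trajectory.

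\begin{thm}
\label{thm:lower}
Consider Problem~\ref{prob:count} with $\rho>0$. Then
\[
  N^\star\ge\frac{\log(M/\varepsilon)+G(2^{-n}M,T)}{(n^2+8n+1)\log(1/\rho)} .
\]
\end{thm}

\begin{pf}
Take a strategy that succeeds with at most $N$ samples and let $B=N\log(1/\rho)$. Set $x_1(0)=x_n(0)=M$ and $x_i(0)=0$ for $1<i<n$. Select $f$ and $b$ on successive sampling intervals by Lemma~\ref{lem:step}. Each partial selection extends to a pair satisfying Assumption~\ref{as:bounds}. Hence the solution exists on each interval, and $t_K=T$ and $\|x(T)\|\le\varepsilon$ for some $K\le N$.

Iterating $|y_{k+1}|\ge\rho|y_k|$ gives $\rho^kM\le|y_k|\le\rho^{k-K}\varepsilon$. In particular,
\begin{equation}
\label{eq:B}
  B\ge\log(M/\varepsilon)\ge\log2 .
\end{equation}
Concatenate the functions $v$ of Lemma~\ref{lem:step} and put $\gamma=\varphi(\max\{\|x\|,v\})/v$. By \eqref{eq:v-range}, and because the sum of \eqref{eq:v-int} telescopes,
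\[
  \tfrac M2\exp(-B)\le v\le\tfrac M2\exp(B),\qquad \int_0^T\gamma\,dt\le8B .
\]
Since $|x_n|\le v$ and $T\le1$, integration also gives $|x_i|\le\frac M2\exp(B)$ for $2\le i\le n$.

Choose $s$ with $T\gamma(s)\le8B$ and let $Y_0=v(s)$. Then $T\varphi(Y_0)/Y_0\le8B$.

For $n\ge2$, the remaining parameters are found recursively. Suppose that $1\le i<n$ and that $V_i>0$ satisfies
\begin{equation}
\label{eq:V}
  \int_0^T|x_{i+1}|\,dt\ge V_i .
\end{equation}
This holds for $i=1$ with $V_1=M/2$, because $x_1(0)=M$ and $|x_1(T)|\le M/2$. The set where $|x_{i+1}|\ge V_i/(2T)$ contributes at least $V_i/2$ to \eqref{eq:V}. It therefore contains a point $s$ with
\[
  \gamma(s)\le16B\,|x_{i+1}(s)|/V_i,
\]
since otherwise the integral of $\gamma$ would exceed $8B$. Define
\begin{gather*}
  V_{i+1}=|x_{i+1}(s)|,\qquad \tau_i=\frac{V_i}{2V_{i+1}}\le T,\\
  Y_i=\max\{V_{i+1},v(s)\}.
\end{gather*}
As $v(s)\le Y_i\le\max\{\|x(s)\|,v(s)\}$, monotonicity of $\varphi$ gives
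\[
  \tau_i\varphi(Y_i)/Y_i\le\tau_i\gamma(s)\le8B .
\]
If $i+1<n$, then $x_{i+1}(0)=0$, so \eqref{eq:V} holds for $i+1$ and the recursion continues.

By construction, $Y_i\tau_1\cdots\tau_i\ge2^{-i}V_1\ge2^{-n}M$ for $1\le i<n$. The parameters are thus admissible for $G(2^{-n}M,T)$. Every $Y_i$, including $Y_0$, satisfies $|\log(2Y_i/M)|\le B$, and hence $|\log(2^nY_i/M)|\le nB$ by \eqref{eq:B}. It follows that $G(2^{-n}M,T)\le n(n+8)B$. Adding \eqref{eq:B} completes the proof.\qed
\end{pf}

\section{Sampling and Control Design with Few Samples}
\label{sec:upper}

A \emph{free motion} is a solution $\xi$ of $\dot\xi_i=\xi_{i+1}$ for $i<n$ and $\dot\xi_n=0$. The design follows a reference made of at most $2^n$ free motions.

\subsection{Linear control along a free motion}

The basic element is the scalar linear law of \citet[Section~3.2]{haimovich22}, with its gain tuned to the midpoint $b_0$. Suppose that $\dot d=w+bu$, with $|w|\le F$ and $b\in[\underline b,\bar b]$, and apply
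\begin{equation}
\label{eq:law}
  u_k=-\frac{d(t_k)}{b_0\Delta_k}.
\end{equation}
The integral of $b/(b_0\Delta_k)$ over $[t_k,t]$ lies in $[0,2]$ for $t\in[t_k,t_{k+1}]$, and in $[1-\rho,1+\rho]$ for $t=t_{k+1}$. On this interval, therefore,
\begin{equation}
\label{eq:scalar}
\begin{aligned}
  |d(t)|&\le|d(t_k)|+F\Delta_k,\\
  |d(t_{k+1})|&\le\rho|d(t_k)|+F\Delta_k .
\end{aligned}
\end{equation}
The next lemma applies \eqref{eq:law} on stages of geometrically decreasing length. Repeated approximate steering on shrinking intervals is a known device; see, e.g., \citet{marbach26} and \citet{padmanabhan26}. Here the stages are tuned so that the costs of drift and accuracy are added rather than multiplied.

\begin{lem}
\label{lem:follow}
There is a constant $H\ge1$, depending only on $n$, for which the following holds under Assumption~\ref{as:bounds}. Let $\xi$ be a free motion on $[s,s+\tau]$, $0<\tau\le1$, with $\|\xi\|\le R$. Let $e=x-\xi$ satisfy $\|e(s)\|\le R(\tau/2)^{n-1}$. Let $0<\delta\le R$ and
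\[
  \Lambda=1+\tau\varphi((H+2)R)/R .
\]
Then $\|e(s+\tau)\|\le\delta$ can be ensured with at most
\[
  \frac{C}{1-\rho}\Big(\Lambda+\log\frac R\delta\Big)
\]
samples and with $|u|\le C\Lambda R/(\tau\underline b)$. The input is linear in the samples of $e$. Its coefficients and the sampling instants depend only on $n,s,\tau,R,\delta$ and the known bounds.
\end{lem}

\begin{pf}
For $0<h\le1$, let $\|e\|_h=\max_ih^{i-n}|e_i|\ge\|e\|$. Consider first a single stage of length $h$ that starts with $\|e\|_h\le r$, where $0<r\le R$. Let $P$ be the polynomial of degree at most $2n-1$ such that $\zeta=(P,\dot P,\dots,P^{(n-1)})$ equals $e$ at the start of the stage and vanishes at its end. It depends linearly on the initial error. Writing $P(t)=h^{n-1}\tilde P(t/h)$, with $t$ measured from the start, reduces this interpolation to $h=1$. Thus, for some $H\ge1$ depending only on $n$,
\[
  \|\zeta\|_h\le Hr,\qquad |\dot\zeta_n|\le Hr/h
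\]
throughout the stage. Let $F=\varphi((H+2)R)$. Divide the stage into
\begin{equation}
\label{eq:m}
  m=\left\lceil\frac{2^{n+1}(H+hF/r)}{1-\rho}\right\rceil
\end{equation}
intervals of length $\Delta=h/m$, and apply \eqref{eq:law} to $d=e_n-\zeta_n$.

As long as $\|e\|\le(H+1)R$, one has $|f-\dot\zeta_n|\le F':=F+Hr/h$. Since $d$ starts at zero, \eqref{eq:scalar} gives
\[
  |d(t_k)|\le\frac{F'\Delta}{1-\rho}\le2^{-n-1}r,\qquad |d(t)|\le2^{-n}r .
\]
Also $|u_k|\le F'/\underline b$, because $b_0(1-\rho)=\underline b$. Repeated integration of $d$ yields $\|e-\zeta\|_h\le2^{-n}r$, so that $\|e\|\le(H+\frac12)R$. The value $(H+1)R$ is therefore never reached, and the solution and these estimates extend over the whole stage. At its end,
\begin{equation}
\label{eq:stage}
  \|e\|_h\le2^{-n}r,\qquad \|e\|_{h/2}\le r/2 .
\end{equation}

Now let $J=\lceil\log_2(\Lambda R/\delta)\rceil$ and run stages with
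\[
  h_j=2^{-j-1}\tau,\quad r_j=R\min\{1,2^{-j}\Lambda\},\quad 0\le j\le J .
\]
Run the last one twice, so that the lengths add up to $\tau$. The hypothesis gives $\|e(s)\|_{h_0}\le r_0$. By \eqref{eq:stage} and $r_{j+1}\ge r_j/2$, every stage starts within its required bound. Hence $\|e(s+\tau)\|\le r_J\le\delta$.

Finally, $h_jF/r_j\le2^{-j}\Lambda+1$. Summing \eqref{eq:m} gives at most $C(J+\Lambda)/(1-\rho)$ samples, which implies the stated count. The input bound follows from $F\le\Lambda R/\tau$ and $r_j/h_j\le2\Lambda R/\tau$.\qed
\end{pf}

\subsection{A reference with several time scales}

The reference should be large only for a short time. It is built from convolutions of rectangular pulses of different widths, a classical construction in analysis \citep[Theorem~1.3.5]{hormander83} and in trajectory planning \citep{biagiotti12}.

\begin{lem}
\label{lem:ref}
Let $n\ge2$ and let $T/(2n^2)\ge\theta_1\ge\dots\ge\theta_{n-1}$ be numbers of the form $2^{-j}T$, with $j$ an integer. There is a partition of $[0,T]$ into at most $2^n$ intervals, called arcs, each of length at least $\theta_{n-1}$, and there is a reference $\xi$, linear in $x(0)$, such that for $\|x(0)\|\le M$:
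\begin{enumerate}[a)]
\item $\xi$ is a free motion on each arc and vanishes on the last;
\item for $i<n$, $\xi_i$ is continuous and $\xi_i(0)=x_i(0)$;
\item each arc except the last has a type $i\in\{1,\dots,n-1\}$, its length is at most $n2^n\theta_i$, and $\|\xi\|\le2^nM/(\theta_1\cdots\theta_i)$ on it.
\end{enumerate}
The arcs and their types do not depend on $x(0)$.
\end{lem}

\begin{pf}
Let $\chi_i$ equal $1/\theta_i$ on $[0,\theta_i)$ and zero elsewhere, and let $w_q=\chi_1*\dots*\chi_q$. The function $w_q$ has integral one, is supported on $[0,\theta_1+\dots+\theta_q]$, and is positive in the interior of this interval. With $D_ig=(g-g(\cdot-\theta_i))/\theta_i$,
\[
  w_q^{(l-1)}=D_1\cdots D_{l-1}(\chi_l*\dots*\chi_q),\qquad 1\le l\le q .
\]
Hence $|w_q^{(l-1)}|\le2^{l-1}/(\theta_1\cdots\theta_l)$, and this derivative vanishes outside $2^{l-1}$ intervals of length at most $n\theta_l$. It is continuous for $l<q$. For $l=q$ it is piecewise constant, with jumps only at the subset sums of $\theta_1,\dots,\theta_q$. These sums are integer multiples of $\theta_{n-1}$.

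The reference consists of consecutive phases $q=1,\dots,n-1$. Phase $q$ lasts $\theta_1+\dots+\theta_q$ and brings component $j=n-q$ to zero. At its starting time $s$, the components with indices strictly between $j$ and $n$ vanish; this condition is empty for $q=1$. During the phase, set
\[
  \xi_{j+l}(t)=-\xi_j(s)\,w_q^{(l-1)}(t-s),\qquad1\le l\le q,
\]
and obtain $\xi_j,\dots,\xi_1$ by integration. Then $|\xi_j|$ is nonincreasing, and $\xi_j,\dots,\xi_{n-1}$ vanish at the end of the phase. The phases last at most $n^2\theta_1\le T/2$ in total, after which $\xi=0$. The subset sums divide phase $q$ into fewer than $2^q$ arcs. This gives the partition and proves a) and b).

Let $\mu$ be the largest value, over all phases, of $|\xi_l(t)|$ with $l\le j$, where $j$ is the component treated in the current phase. Before its own phase, a component has derivative bounded by $\mu$. During its own phase, its modulus does not increase. Thus $\mu\le M+\mu T/2$, and so $\mu\le2M$.

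On an arc of phase $q$, $w_q$ is a nonzero polynomial. Let $i-1$ be its degree. Then $w_q^{(i-1)}$ is a nonzero constant on the arc, which is therefore no longer than $2^{i-1}n\theta_i$. Higher derivatives vanish there. The bounds on $\mu$ and on $w_q^{(l-1)}$ for $l\le i$ now give c).\qed
\end{pf}

\subsection{Linear control on a precomputed schedule}

\begin{thm}
\label{thm:upper}
Consider Problem~\ref{prob:count} with any $\rho\in[0,1)$. There are constants $C$ and $\kappa\ge1$, depending only on $n$, such that
\[
  N^\star\le\frac{C}{1-\rho}\Big(\log\frac M\varepsilon+G(\kappa M,T)\Big).
\]
This bound is achieved with sampling instants fixed in advance and with each $u_k$ a linear function of at most three state samples. The input admits a bound independent of $\varepsilon$.
\end{thm}

\begin{pf}
Take $H$ from Lemma~\ref{lem:follow} and set
\[
  \kappa=(H+2)\,2^n(4n^2)^{n-1},\qquad \Gamma=1+G(\kappa M,T).
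\]
Choose parameters $\tau_i,Y_i$ admissible for $G(\kappa M,T)$ whose sum in \eqref{eq:G} is at most $\Gamma$.

\emph{Selection of the reference.} Let $\tau_1^*\ge\dots\ge\tau_{n-1}^*$ be a rearrangement of $\tau_1,\dots,\tau_{n-1}$. For $1\le i<n$, let $l$ be the largest of the original indices of $\tau_1^*,\dots,\tau_i^*$, and put $W_i=Y_l$. Then $\tau_i^*\le\tau_l$. Also $\tau_1\cdots\tau_l\le\tau_1^*\cdots\tau_i^*$, since all factors are at most one. Therefore
\[
  W_i\,\tau_1^*\cdots\tau_i^*\ge\kappa M,\qquad \tau_i^*\varphi(W_i)/W_i\le\Gamma .
\]
Let $\theta_i$ be the largest number of the form $2^{-j}T$ not exceeding $\tau_i^*/(2n^2)$. Put $W_0=Y_0$ and $R_i=W_i/(H+2)$ for $0\le i<n$. Since $\theta_i\ge\tau_i^*/(4n^2)$,
\begin{equation}
\label{eq:R}
  R_i\,\theta_1\cdots\theta_i\ge2^nM,\qquad1\le i<n .
\end{equation}
Take $\xi$ from Lemma~\ref{lem:ref} and assign type $0$ to its last arc. If $n=1$, take instead $\xi=0$, with $[0,T]$ as the only arc, of type $0$. On every arc of type $i$ and length $\tau$,
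\begin{equation}
\label{eq:arc}
  \|\xi\|\le R_i,\qquad \tau\varphi((H+2)R_i)/R_i\le C\Gamma .
\end{equation}
Let $\bar R$ and $\underline R$ be the largest and smallest of $M,R_0,\dots,R_{n-1}$, and set
\[
  \delta=\tfrac12\,\underline R\,(\theta_{n-1}/4)^{n-1},
\]
where the last factor is one if $n=1$. The choice of the $Y_i$ gives $|\log(R_i/M)|\le C\Gamma$. For $n\ge2$, \eqref{eq:R} gives $\theta_{n-1}\ge M/R_{n-1}$. Hence
\begin{equation}
\label{eq:logs}
  \log(\bar R/\delta)\le C\Gamma .
\end{equation}

\emph{Control on one arc.} Consider an arc $[s,s+\tau]$ of type $i$, and let $e=x-\xi$, with $\xi$ the free motion of that arc. Suppose that
\begin{equation}
\label{eq:entry}
  |e_l(s)|\le\delta\ \text{ for }l<n,\qquad |e_n(s)|\le3\bar R .
\end{equation}
This holds on the first arc. The error in the last component is removed by a short burst of samples. Let
\[
  \eta=\min\Big\{\frac\tau2,\frac{\delta}{5\bar R+\varphi(6\bar R)}\Big\},\quad
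  m=\Big\lceil\frac{\log(3\bar R/\delta)}{1-\rho}\Big\rceil,
\]
and apply \eqref{eq:law} to $d=e_n$ on $m$ equal subintervals of $[s,s+\eta]$. As long as $\|e\|\le5\bar R$, one has $|f|\le\varphi(6\bar R)$. Then \eqref{eq:scalar} gives $|e_n|\le3\bar R+\delta\le4\bar R$, while $|e_l|\le\delta+5\bar R\eta\le2\delta$ for $l<n$. Thus $5\bar R$ is never reached. Moreover, $\rho\le\exp(\rho-1)$ implies
\[
  |e_n(s+\eta)|\le3\bar R\rho^m+\delta\le2\delta .
\]
Consequently,
\[
  \|e(s+\eta)\|\le2\delta\le R_i\,((\tau-\eta)/2)^{n-1},
\]
and Lemma~\ref{lem:follow} applies on $[s+\eta,s+\tau]$ with $R=R_i$. Use it with accuracy $\delta$ on all arcs but the last. Between arcs only $\xi_n$ jumps, by at most $2\bar R$, so \eqref{eq:entry} holds on the next arc. On the last arc use accuracy $\min\{\delta,\varepsilon\}$, which yields $\|x(T)\|\le\varepsilon$.

\emph{Sample count.} By \eqref{eq:arc} and \eqref{eq:logs}, each of the at most $2^n$ arcs takes at most $C(\Gamma+\log(M/\varepsilon))/(1-\rho)$ samples. Since $\log(M/\varepsilon)\ge\log2$, the stated bound follows.

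No sampling instant depends on the state. Each input is linear in the current sample, the sample at the start of the current stage (if any), and $x(0)$. Finally, $\varepsilon$ enters only through the accuracy in the last application of Lemma~\ref{lem:follow}, whose input bound does not depend on that accuracy.\qed
\end{pf}

\begin{rem}
If no bound on $x(0)$ is known in advance, the schedule can be computed at $t=0$ with $M=\max\{\|x(0)\|,2\varepsilon\}$. If the stages on the last arc are continued indefinitely, the sampling instants accumulate at $T$ and $x(t)\to0$ as $t\to T$, with bounded input.
\end{rem}

\section{Dependence on Order and Growth}
\label{sec:rates}

For a given $\rho\in(0,1)$, Theorems~\ref{thm:lower} and~\ref{thm:upper} differ only by a constant factor in the count and another in the first argument of $G$. The latter can be removed under a doubling condition.

\begin{cor}
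\label{cor:doubling}
Suppose that $\varphi(2r)\le D\varphi(r)$ for all $r\ge0$ and some $D\ge1$, and that $\rho\ge\rho_0>0$. Then
\[
  N^\star\asymp\frac{\log(M/\varepsilon)+G(M,T)}{1-\rho},
\]
with constants that depend only on $n$, $D$ and $\rho_0$.
\end{cor}

\begin{pf}
For $\lambda\ge1$, replacing every $Y_i$ by $\lambda Y_i$ in \eqref{eq:G} gives $G(\lambda M,T)\le D^{\lceil\log_2\lambda\rceil}G(M,T)$. Use this with $\lambda=\kappa$ in Theorem~\ref{thm:upper} and with $\lambda=2^n$ in Theorem~\ref{thm:lower}, and note that $\log(1/\rho)\le(1-\rho)/\rho_0$.\qed
\end{pf}

\subsection{The threshold at quadratic growth}

\begin{cor}
\label{cor:power}
Let $\varphi(r)=L(1+r)^p$ with $L>0$ and $p\ge0$, and let $\rho>0$. Let $M\ge2$, $\varepsilon\le1$ and $\hat M=M/T^{n-1}$. With constants that depend only on $n$, $p$, $L$ and $\rho$,
\[
  N^\star\asymp
  \begin{cases}
    \log(\hat M/\varepsilon), & n=1\text{ or }p<2,\\
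    \log(\hat M/\varepsilon)+T\hat M^{p-1}, & n\ge2\text{ and }p\ge2 .
  \end{cases}
\]
\end{cor}

\begin{pf}
Corollary~\ref{cor:doubling} applies with $D=2^p$. With $Y_0=1$, the term $i=0$ of \eqref{eq:G} is at most $\log M+2^pL$. This settles $n=1$, so let $n\ge2$. By \eqref{eq:adm}, $Y_{n-1}\ge\hat MT/\tau_{n-1}\ge\hat M$, and hence $G(M,T)\ge\log(\hat M/M)$.

If $p<2$, let $a=\max\{1,1/(2-p)\}$, $U_0=M$ and $U_i=(U_{i-1}/T)^a$. For $1\le i<n$, take $Y_i=U_i$ and $\tau_i=U_{i-1}/U_i\le T$. These satisfy \eqref{eq:adm}, and
\[
  \tau_i\varphi(Y_i)/Y_i\le2^pL\,U_{i-1}U_i^{p-2}\le2^pL .
\]
Each $\log U_i$ is at most a constant times $\log\hat M$, which proves the first case.

If $p\ge2$, the choice $\tau_i=T$, $Y_i=M/T^i$ for $1\le i<n$ gives the upper bound. For the lower bound, every admissible choice satisfies
\[
  \tau_{n-1}\frac{\varphi(Y_{n-1})}{Y_{n-1}}
  \ge L\,\tau_{n-1}^{2-p}(T\hat M)^{p-1}\ge LT\hat M^{p-1}.
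\]
This proves the second case.\qed
\end{pf}

The threshold $p=2$ is the same for all $n\ge2$, and recalls the Bernstein--Nagumo growth condition for boundary value problems. Distinct time scales are essential in \eqref{eq:G}. If $T=1$ and $\tau_1=\dots=\tau_{n-1}=\tau$ are imposed, then for $p\ge n/(n-1)$ the last term is at least $L\tau^{n-p(n-1)}M^{p-1}\ge LM^{p-1}$. For $n=3$ and $p=3/2$, for instance, this is of order $\sqrt M$, whereas $N^\star$ grows as $\log M$.

Close to quadratic growth, the order of the system has a further effect.

\begin{exa}
Let $\varphi(r)=(1+r)^2/\log(2+r)$, $T=\varepsilon=1$ and $M\ge3$, and fix $n$ and $\rho>0$. Corollary~\ref{cor:doubling} applies, and $\varphi(Y)/Y\asymp Y/\log Y$ for $Y\ge3$. Taking $Y_0=1$ shows that $N^\star\asymp\log M$ if $n=1$.

If $n=2$, the best $\tau_1$ is $M/Y_1$, and so
\[
  N^\star\asymp\inf_{Y\ge M}\Big(\log Y+\frac{M}{\log Y}\Big)=2\sqrt M .
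\]

If $n\ge3$, then $N^\star\asymp M/\log M$. The upper bound follows from $\tau_i=1$ and $Y_i=M$ for $i\ge1$. For the lower bound, put $V=M/\tau_1$, so that $Y_1\ge V$ and $Y_2\tau_2\ge V$. Up to constant factors, the term $i=1$ is at least $M/\log V$, and the term $i=2$ plus $\log M$ is at least $\log Y_2+V/\log Y_2\ge2\sqrt V$. The first estimate suffices if $V\le M^2$, and the second otherwise.\mex
\end{exa}

\begin{rem}
\label{rem:visit}
Suppose that only $\|x(t_\ell)\|\le\varepsilon$ for some $t_\ell\le T$ is required, and only the samples before $t_\ell$ are counted. Theorems~\ref{thm:lower} and~\ref{thm:upper} then hold with the term $i=0$ deleted from \eqref{eq:G}. For the lower bound, carry out the same proof on $[0,t_\ell]$. For the upper bound with $n\ge2$, omit $R_0$, shorten the last arc to length $\theta_{n-1}$ and give it type $n-1$. For $n=1$, apply Lemma~\ref{lem:follow} with $\xi=0$, $R=M$, $\delta=\varepsilon$, and $\tau\le T$ so small that $\Lambda\le2$. The orders in Corollary~\ref{cor:power} are unchanged, because its lower bounds do not use the term $i=0$.
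\end{rem}

\subsection{Scalar systems and uniform sampling}

For $n=1$, the leading constant can also be determined.

\begin{cor}
\label{cor:scalar}
Let $n=1$ and $\rho>0$. For every $r\in[\varepsilon,M]$,
\[
  0\le N^\star-\frac{\log(M/\varepsilon)}{\log(1/\rho)}
  \le3+\frac{T\varphi(2r)}{(1-\rho)\,r}.
\]
The upper bound is achieved by $u_k=-x(t_k)/(b_0\Delta_k)$ with at most three different sampling periods.
\end{cor}

\begin{pf}
The lower bound is \eqref{eq:B}. For $0<R'\le R$, let
\[
  m=\lfloor\log(R/R')/\log(1/\rho)\rfloor+1,
\]
so that $\rho^mR<R'$. Choose $\eta\in(0,T/3]$ with $\eta\varphi(2R)\le R'-\rho^mR$. By \eqref{eq:scalar}, $m$ equal steps of total duration $\eta$ take $|x|\le R$ to $|x|\le R'$ while keeping $|x|<2R$. Use one such burst at the beginning, from $M$ to $r$, and another at the end, from $r$ to $\varepsilon$. Divide the time between them into $\lfloor T\varphi(2r)/((1-\rho)r)\rfloor+1$ equal steps. These satisfy $\Delta_k\varphi(2r)\le(1-\rho)r$, so \eqref{eq:scalar} preserves $|x(t_k)|\le r$ and $|x(t)|<2r$. Adding the three counts gives the claim.\qed
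\end{pf}

For $\varepsilon\le1\le M$, the choice $r=1$ determines $N^\star$ up to an additive constant independent of $M$ and $\varepsilon$. By comparison, the period prescribed by \citet[Section~3.2]{haimovich22} gives at least $T\varphi(M)/((1-\rho)\varepsilon)$ samples up to the deadline, although their trajectory may enter the target ball much earlier.

If $\varphi(0)>0$, uniform sampling cannot avoid the factor $1/\varepsilon$ in Problem~\ref{prob:count}, for any order and any control law. Indeed, with $b$ constant, the choices $f=\pm\varphi(0)$ on a last interval of length $\Delta$ give values of $x_n(T)$ that differ by $2\varphi(0)\Delta$. Hence $\Delta\le\varepsilon/\varphi(0)$, and a uniform schedule needs at least $T\varphi(0)/\varepsilon$ samples.

\section{Conclusions}

For integrator chains with known drift bounds and a given gain interval of nonzero length, the number of samples needed to reach a target ball at a deadline has been characterized up to constant factors in the count and in the initial radius. To this precision, nonlinear feedback and self-triggered sampling offer no worst-case advantage over linear feedback on a precomputed nonuniform schedule. The dependence on the accuracy is logarithmic. For power growth of the drift bound and order at least two, the dependence on the initial radius is logarithmic exactly when the growth is subquadratic.

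The lower bound says nothing when the gain is known exactly, and the gap between the two bounds widens as $\rho\to0$. The design may also use large inputs and very short sampling intervals. The optimal count under a known gain, input constraints, a minimum sampling period or measurement noise is not determined here.

\end{document}
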